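\documentclass{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\mR{\mathbb{R}}
\def\mE{\mathbb{E}}
\def\cO{\mathcal{O}}
\def\cU{\mathcal{U}}
\def\cD{\mathcal{D}}
\def\ErrR{\mathrm{ErrR}}
\def\OCV{\mathrm{OCV}}
\def\rcpp{\mathrm{RCp}^+}
\def\hE{\widehat{E}}
\def\Var{\mathrm{Var}}
\def\tr{\mathrm{tr}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Leave-One-Out Cross-Validation Is Efficient in High Dimensions:
Exact Minimax Estimation of Random-X Prediction Error for Least Squares
and Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariance penalties for Random-X regression were proposed in the hope
of estimating prediction error more accurately than ordinary
leave-one-out cross-validation (OCV). We determine how accurately it can
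be estimated by any method, for least squares and ridge regression with
a number of covariates $p$ that may be proportional to the sample size
$n$. In this regime the variance of OCV can exceed the classical
efficiency bound by an arbitrarily large factor. We prove that OCV is
nevertheless locally asymptotically minimax, with the exact constant, at
every distribution satisfying moment and invertibility conditions. The
linear model need not hold, and the covariates need not have independent
components. The result remains true when the competing estimator is told
the density of the data up to relative error $n^{-o(1)}$. At relative
error $n^{-\alpha}$ the minimax risk forms a staircase, with steps at
$\alpha=1/2,1/4,1/6,\ldots$, rising from the classical bound to the
variance of OCV. For normal data with $p/n\to\gamma$, the $K$th level is
$2\sigma^4(1-\gamma^K)/\{n(1-\gamma)^3\}$. We also show that OCV stays
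minimax when the covariate and noise distributions are known and normal,
as long as a small amount of bias is allowed. The lower bounds rest on
Gaussian priors whose effect can be computed by repeated integration by
parts.
\end{abstract}

\section{Introduction}

After fitting a regression model, one usually wants to know how well it
will predict at new covariate values. \citet{rosset} call this the
Random-X prediction error, and compare two ways of estimating it. The
first is ordinary leave-one-out cross-validation (OCV), which is nearly
unbiased without a model for the data. The second is to add a covariance
penalty to the training error. With fixed covariates, such penalties can
be much less variable than cross-validation \citep{efron}. With random
covariates, Rosset and Tibshirani found that this advantage almost
disappears once the penalty has to account for bias in the linear model.
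Their criterion $\rcpp$ uses a known noise variance and normal
covariates, yet in their simulations it improved on OCV by less than one
percent. This leaves a basic question. Could a better designed estimator
do substantially better, or is OCV already the best possible?

Classical theory suggests that there is room for improvement. When $p$
is proportional to $n$, OCV is not asymptotically linear, and its
variance exceeds the variance of the efficient influence function. For
least squares with normal data and $p/n\to\gamma$, the ratio is
$1/(1-\gamma)$. We show that this gap cannot be closed without very
precise prior knowledge.

To quantify prior knowledge, we give the statistician a distribution
$P_0$ and a promise that the true distribution $P$ satisfies
$|dP/dP_0-1|\le\delta_n$. Write
$n\Var_{P_0}(\OCV)=v_1+v_2+\cdots$, where $v_k$ is the contribution of
interactions among $k$ observations, so that $v_1$ is the classical
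bound. Up to $o(1)$, we find that $n$ times the minimax mean squared
error equals
$$
\begin{cases}
v_1+\cdots+v_K & \text{if $\delta_n=n^{-\alpha}$ and
  $K<1/(2\alpha)<K+1$ (Theorem \ref{thm:stairs}),}\\
n\Var_{P_0}(\OCV) & \text{if $\delta_n\to0$ and $\delta_n=n^{-o(1)}$
  (Theorem \ref{thm:ocv}).}
\end{cases}
$$
Thus OCV, which does not use $P_0$, is optimal around every $P_0$ that
we consider. For normal data we compute every $v_k$ and find that all
the steps are present (Theorem \ref{thm:normal}). We also treat the model
for which $\rcpp$ was designed, and show that neither $\rcpp$ nor any
other estimator improves on the worst-case risk of OCV at first order
(Theorem \ref{thm:known}).

\subsection{Notation and assumptions}

The training data $Z=(z_1,\ldots,z_n)$ consist of i.i.d.\ pairs
$z_i=(x_i,y_i)\in\mR^p\times\mR$ from $P$. We do not assume that
$\mE(y|x)$ is linear or that the noise is independent of $x$. Fix a
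positive semidefinite matrix $\Omega$. For a finite collection $\omega$
of observations, let
$$
A(\omega)=\bigg(\Omega+\frac1n\sum_{(x,y)\in\omega}xx^T\bigg)^{-1},
\quad
\beta(\omega)=\frac1nA(\omega)\sum_{(x,y)\in\omega}xy,
\quad
e(z;\omega)=y-x^T\beta(\omega).
$$
The choice $\Omega=0$ gives least squares, and $\Omega=\lambda I$ gives
ridge regression. With $z_0$ a new draw from $P$, and $Z_{-i}$ the data
without $z_i$, define
$$
\ErrR(P)=\mE_P\,e(z_0;Z)^2
\quad\text{and}\quad
\OCV=\frac1n\sum_{i=1}^n e(z_i;Z_{-i})^2.
$$
Let $\cU(\delta)$ be the set of distributions $P\ll P_0$ with
$|dP/dP_0-1|\le\delta$. The normalized local minimax risk is
$$
R_n(\delta)=\inf_{\hE}\ \sup_{P\in\cU(\delta)}\
n\,\mE_P\big(\hE-\ErrR(P)\big)^2,
$$
where the estimator $\hE$ may depend on $P_0$ and $\delta$ as well as on
$Z$.

The quantities $p,\Omega,P_0$ may all change with $n$, and limits are
taken as $n\to\infty$. We write $\xi=\cO(c_n)$ if
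$\limsup_n\mE|\xi/c_n|^q<\infty$ for every $q\ge1$. By H\"older's
inequality, such bounds can be multiplied. For vectors and matrices,
$\|\cdot\|$ is the Euclidean or operator norm. Also,
$(n)_k=n(n-1)\cdots(n-k+1)$, and $C$ denotes a constant independent of
$n$. We assume the following about $P_0$ throughout.

\begin{enumerate}
\item[(A1)] $y=\cO(1)$, $\|x\|=\cO(\sqrt n)$, and $u^Tx=\cO(1)$
uniformly over unit vectors $u$.
\item[(A2)] For some fixed $\rho<1$, a sample $\omega$ of size
$\lceil\rho n\rceil$ satisfies $\|A(\omega)\|=\cO(1)$.
\end{enumerate}

When $p=O(n)$, the bound on $\|x\|$ follows from the bound on $u^Tx$.
Assumption (A1) allows sub-Gaussian and log-concave covariates of bounded
scale, and mixtures of these. It does not require quadratic forms in $x$
to concentrate. Assumption (A2) is automatic for ridge regression with
$\lambda$ bounded away from zero. For least squares with standard normal
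covariates, it holds whenever $p/n\to\gamma<1$. Indeed, the smallest
singular value $s$ of an $m\times p$ standard normal matrix with
$m-p\ge4$ satisfies
$\Pr\{1/s\ge \mathrm{e}\sqrt m\,t/(m-p+1)\}\le t^{-(m-p+1)}$ for $t\ge1$
\citep[Proposition 10.4]{halko}.

\subsection{Related work}

Consistency and error bounds for OCV in high dimensions are given by
\citet{rad}, \citet{patil} and \citet{zou}, among others. Two recent
preprints study the bias and variance of cross-validation in this regime
\citep{stabcv,varcv}, and \citet{nachum} give worst-case lower bounds for
$k$-fold cross-validation. These results concern the accuracy of
cross-validation itself. We are not aware of an exact lower bound against
all estimators when $p$ is proportional to $n$. Under stability
conditions that make cross-validation asymptotically linear, as in
\citet{bayle}, only $v_1$ matters.

By the completeness argument of \citet{halmos}, OCV has minimum variance
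among estimators that are exactly unbiased, over a nonparametric model,
for the prediction error at sample size $n-1$. That fact says nothing
about biased competitors, which include the usual covariance penalties.
In Section \ref{sec:discussion} we give a prediction rule for which OCV
is very far from minimax.

Our upper bound for polynomially small $\delta_n$ follows the idea of
higher-order influence functions \citep{robins}. U-statistics built from
chains of inner products appear there and in \citet{kong}. The value of a
known covariate distribution in estimating residual variance is studied
by \citet{dicker} and \citet{verzelen}. Minimax rates over neighborhoods
of a given distribution are studied by \citet{bala}. The role of the
radius $n^{-1/4}$, and the use of random perturbations to reach it, are
familiar from quadratic functionals and signal detection
\citep{bickel,ingster}. In econometrics, \citet{cattaneo} study
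nonnegligible quadratic terms with many regressors, and \citet{hahn}
studies efficiency with many instruments.

Our lower bound uses an idea of \citet{hodges}: a bounded bias function
cannot have a large derivative on average. The new step is Proposition
\ref{prop:prior}, which extends this idea to certain derivatives of every
order. It does so without approximating the likelihood ratio of a
mixture.

\section{Decomposing the variance of OCV}
\label{sec:decomp}

In this section $\delta=\delta_n$ is any positive sequence tending to
zero, and all bounds are uniform over $P\in\cU(\delta)$.

\subsection{Moment bounds and update formulas}

Assumption (A1) holds under $P$, because $dP/dP_0\le2$. Suppose that
$x,x'$ are independent draws, and that a vector $u$ and a matrix $B$ are
independent of them and have norms $\cO(1)$. Conditioning gives
\begin{equation}
\label{eq:sizes}
u^Tx=\cO(1),\qquad x^TBx/n=\cO(1),\qquad x^TBx'/n=\cO(n^{-1/2}).
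\end{equation}
If the rows of $X$ are some of the covariate vectors in $\omega$, then
$X^TX/n\preceq A(\omega)^{-1}$, so for every vector $u$,
\begin{equation}
\label{eq:norm}
\|A(\omega)X^Tu/n\|\le\|A(\omega)\|^{1/2}\|u\|/\sqrt n.
\end{equation}

\begin{lem}
\label{lem:moments}
If $\omega$ is a sample from $P$ of size $n-k$, with $k\ge0$ fixed, then
$\|A(\omega)\|=\cO(1)$ and $\|\beta(\omega)\|=\cO(1)$.
\end{lem}

\begin{proof}
Write $P=(1-\delta)P_0+\delta P_1$, where $dP_1/dP_0\le2$. Condition on
which observations come from $P_1$, and let $N$ be their number. If
$N\le(1-\rho)n/2$, apply (A2) to the remaining observations, noting that
adding observations decreases $A$. Otherwise, the conditional law of
$\omega$ has density at most $2^n$ with respect to $P_0^{n-k}$. This
second case has probability at most $2^n\delta^{(1-\rho)n/2}$, so by (A2)
it contributes $o(1)$ to each moment of $\|A(\omega)\|$. The bound on
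$\beta(\omega)$ follows from \eqref{eq:norm}.
\end{proof}

Now add new observations $z_1,\ldots,z_k$ to $\omega$. Put $A=A(\omega)$,
$e_i=e(z_i;\omega)$ and $G_{ij}=x_i^TAx_j/n$. For
$S\subseteq[k]=\{1,\ldots,k\}$, the Woodbury formula gives
\begin{equation}
\label{eq:woodbury}
\beta(\omega\cup z_S)-\beta(\omega)
=\frac1n\sum_{i\in S}Ax_i\big[(I+G_{SS})^{-1}e_S\big]_i.
\end{equation}
Finally, let $\Sigma=\mE_P(xx^T)$ and $\mu=\mE_P(xy)$, both of which have
bounded norm. Moving a coefficient vector from $\beta$ to $\beta+d$
changes its prediction error by
\begin{equation}
\label{eq:quadratic}
2(\Sigma\beta-\mu)^Td+d^T\Sigma d.
\end{equation}

\subsection{The Hoeffding decomposition}

For a function $F$ of several observations, let $\Pi_PF$ be the result of
centering $F$ under $P$ in each argument in turn, and let
$\Pi_0=\Pi_{P_0}$. Put $T=n\,\OCV$. Its Hoeffding decomposition is
$$
T-\mE_PT=\sum_{k=1}^nT_k^P,\qquad
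T_k^P=\sum_{i_1<\cdots<i_k}t_k^P(z_{i_1},\ldots,z_{i_k}),\qquad
t_k^P=\Pi_P\,\mE_P(T\,|\,z_1,\ldots,z_k).
$$
All the summands are orthogonal. We define
$$
v_k(P)=\frac1n\mE_P(T_k^P)^2=\frac1n\binom nk\|t_k^P\|_{L^2(P^k)}^2,
\qquad v_k=v_k(P_0),
$$
so that $n\Var_P(\OCV)=\sum_kv_k(P)$. The function $t_1^P$ is the
influence function of $P\mapsto\mE_P\OCV$, which is why $v_1$ is the
classical efficiency bound.

\begin{prop}
\label{prop:basic}
We have $\mE_P\OCV-\ErrR(P)=O(1/n)$ and $\sum_kk\,v_k(P)=O(1)$.
\end{prop}

\begin{proof}
Let $\omega=Z_{-n}$ and $z=(x,y)=z_n$. By \eqref{eq:woodbury}, adding $z$
to $\omega$ moves the fit by $d=A(\omega)xc/n$, where
$c=e(z;\omega)/(1+x^TA(\omega)x/n)=\cO(1)$. By \eqref{eq:sizes}, the
change \eqref{eq:quadratic} is $\cO(1/n)$. Since OCV is unbiased for the
prediction error at sample size $n-1$, the first claim follows.

For the second, let $T'=\sum_{i<n}e(z_i;\omega_{-i})^2$. By orthogonality,
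as in \citet{efronstein},
$$
\sum_kk\,v_k(P)=\mE_P\Var_P(T\,|\,\omega)\le\mE_P(T-T')^2.
$$
For $i<n$, put $A_i=A(\omega_{-i})$, $e_i=e(z_i;\omega_{-i})$,
$g_i=x_i^TA_ix/n$ and $c_i=e(z;\omega_{-i})/(1+x^TA_ix/n)$. Then
$$
T-T'=e(z;\omega)^2+\sum_{i<n}\big(g_i^2c_i^2-2e_ig_ic_i\big),
$$
and $g_i=\cO(n^{-1/2})$. Adding $z_i$ to $\omega_{-i}$ changes the
numerator of $c_i$ by at most $|g_ie_i|$ and its denominator by at most
$g_i^2$. Hence $c_i-c=\cO(n^{-1/2})$, and
$T-T'=-2c\sum_ie_ig_i+\cO(1)$. The Sherman-Morrison formula gives
$$
\sum_{i<n}e_ig_i=x^T\bigg(\frac1nA(\omega)\sum_{i<n}x_iu_i\bigg),
\qquad u_i=e_i(1+x_i^TA_ix_i/n)=\cO(1).
$$
The vector in parentheses is independent of $x$, and has norm $\cO(1)$ by
\eqref{eq:norm}. Thus $T-T'=\cO(1)$.
\end{proof}

\subsection{Approximation by path kernels}

A {\it path kernel} of order $k$ is a function that, after a permutation
of its arguments, has the form
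\begin{equation}
\label{eq:path}
W(z_1,\ldots,z_k)=\prod_{j=1}^k\phi_j(z_j)
\prod_{j=1}^{k-1}\frac{x_j^TB_jx_{j+1}}n.
\end{equation}
Here the {\it vertex functions} $\phi_j$ and the {\it edge matrices}
$B_j$ are nonrandom, with $\phi_j(z)=\cO(1)$ under $P_0$ and
$\|B_j\|=O(1)$. By \eqref{eq:sizes}, $W=\cO(n^{-(k-1)/2})$.

\begin{prop}
\label{prop:paths}
Fix $k\ge1$ and $\eta>0$. There is a symmetric function $W_k$, which is a
sum of a bounded number of path kernels and does not depend on $P$, such
that for all large $n$ and all $P\in\cU(\delta)$,
$$
\|t_k^P-\Pi_PW_k\|_{L^2(P^k)}\le\eta\,n^{-(k-1)/2}.
$$
\end{prop}

\begin{proof}
The proof has four steps.

\smallskip\noindent{\it Expanding the fit.}
In the notation of \eqref{eq:woodbury}, define for $U\subseteq[k]$
$$
d_U=\sum_{S\subseteq U}(-1)^{|U\setminus S|}\beta(\omega\cup z_S),
\qquad\text{so that}\qquad
\beta(\omega\cup z_S)=\sum_{U\subseteq S}d_U.
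$$
If $|U|=m\ge1$, then $d_U=n^{-1}\sum_{i\in U}Ax_ic_{U,i}$, where, with
$w_i=1/(1+G_{ii})$,
\begin{equation}
\label{eq:walks}
c_{U,i}=(-1)^{m-1}\sum
w_{i_1}G_{i_1i_2}w_{i_2}\cdots G_{i_{m-1}i_m}w_{i_m}e_{i_m}
+\cO(n^{-m/2}).
\end{equation}
The sum is over orderings $(i_1,\ldots,i_m)$ of $U$ with $i_1=i$. To see
this, split $I+G_{SS}$ into its diagonal part $\Delta$ and its
off-diagonal part $\Gamma$. Then
$$
(I+G_{SS})^{-1}=\sum_{l=0}^{m-1}(-\Delta^{-1}\Gamma)^l\Delta^{-1}
+(-\Delta^{-1}\Gamma)^m(I+G_{SS})^{-1}.
$$
Both inverses have norm at most one, so the last term is $\cO(n^{-m/2})$.
The $l$th term is a sum over walks of $l$ steps in $S$. The alternating
sum over $S$ cancels every walk that misses a point of $U$, and the walks
that remain are the orderings in \eqref{eq:walks}. In particular,
$c_{U,i}=\cO(n^{-(m-1)/2})$.

\smallskip\noindent{\it Expanding the kernel.}
Let $\omega$ be a sample from $P$ of size $n-k$, and let $\omega'$ omit
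its last point. Then
\begin{equation}
\label{eq:cond}
\mE_P(T\,|\,z_1,\ldots,z_k)
=\sum_{j=1}^k\mE_\omega\,e(z_j;\omega\cup z_{[k]\setminus\{j\}})^2
+(n-k)\,\mE_{\omega',z_0}\,e(z_0;\omega'\cup z_{[k]})^2.
\end{equation}
The operator $\Pi_P$ removes any term that is free of one of
$z_1,\ldots,z_k$, and it is a contraction on $L^2(P^k)$.

The residual in the $j$th summand is $\sum_Uf_U$, with
$U\subseteq[k]\setminus\{j\}$, where $f_\emptyset=e_j$ and otherwise
$f_U=-\sum_{i\in U}G_{ji}c_{U,i}$. We have $f_U=\cO(n^{-|U|/2})$. In the
square of the residual, we need only keep the products $f_Uf_V$ with
$U\cup V=[k]\setminus\{j\}$. If $U$ and $V$ overlap, the product is
$\cO(n^{-k/2})$. If they are disjoint, then by \eqref{eq:walks} it is, up
to $\cO(n^{-k/2})$, a sum of products of two paths that start at $j$ and
are otherwise disjoint. Each such product has the form \eqref{eq:path}.

For the last term of \eqref{eq:cond}, use \eqref{eq:quadratic} with
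$A,\beta,d_U$ computed from $\omega'$. Apart from the factor $(n-k)/n$,
the terms to keep are
$$
2\sum_{i=1}^k(\Sigma\beta-\mu)^TAx_i\,c_{[k],i}
+\sum_{\substack{U,V\ne\emptyset\\U\cup V=[k]}}\
\sum_{i\in U,\,j\in V}\frac{x_i^TA\Sigma Ax_j}n\,c_{U,i}c_{V,j}.
$$
Up to $\cO(n^{-k/2})$, the first sum consists of paths. In the second,
disjoint sets $U,V$ give two paths joined by an edge, and the case $i=j$,
$U\cap V=\{i\}$ gives two paths joined at a vertex. Every other term is
$\cO(n^{-k/2})$. We conclude that
\begin{equation}
\label{eq:average}
\|t_k^P-\Pi_P\mE_\omega W^P_\omega\|_{L^2(P^k)}=O(n^{-k/2}),
\end{equation}
where $W^P_\omega$ is a sum of a bounded number of expressions
\eqref{eq:path}. Their edge matrices are $A$ or $A\Sigma A$, and up to
constants their vertex functions are products of
\begin{equation}
\label{eq:factors}
y-x^T\beta,\qquad(1+x^TAx/n)^{-1},\qquad(\Sigma\beta-\mu)^TAx,\qquad
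x^TA\Sigma Ax/n.
\end{equation}

\smallskip\noindent{\it Removing the dependence on $P$.}
Using the mixture in the proof of Lemma \ref{lem:moments}, couple
$\omega$ with a sample $\omega_0$ from $P_0$ so that they differ in at
most $N$ positions, where $\mE N\le\delta n$. A subscript $0$ marks
quantities computed from $\omega_0$ and $P_0$. The argument for $\omega'$
is the same.

By (A1), $\|\Sigma-\Sigma_0\|+\|\mu-\mu_0\|=O(\delta)$. With probability
tending to one, the common part of the samples has at least $\rho n$
points. On this event, \eqref{eq:norm} bounds the distance from $\beta$
to the fit on the common part by $\|A\|^{1/2}(\sum e_i^2/n)^{1/2}$. The
sum is over the residuals of the $N$ other points from that fit, and
these have bounded second moments. The same applies to $\beta_0$, so
$\|\beta-\beta_0\|\to0$ in probability.

Each of $A-A_0$ and $A\Sigma A-A_0\Sigma_0A_0$ is the sum of a matrix of
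norm $\cO(\delta)$ and a matrix $B$ of rank at most $4N$ and norm
$\cO(1)$. Given $B$, the singular value decomposition and (A1) give
$$
\mE|x^TBx|\le CN\|B\|,\qquad\mE(x^TBx')^2\le CN\|B\|^2.
$$
Now $n^{(k-1)/2}W^P_\omega$ is a polynomial in the factors
\eqref{eq:factors} and in the rescaled edges $x_i^TAx_j/\sqrt n$ and
$x_i^TA\Sigma Ax_j/\sqrt n$. We have shown that each factor changes by
$o(1)$ in probability on passing to $P_0$. All factors are $\cO(1)$, so
the polynomial changes by $o(1)$ in $L^2$. Therefore \eqref{eq:average}
holds with $\overline W=\mE W^{P_0}_{\omega_0}$ in place of
$\mE_\omega W_\omega^P$, and with error $o(n^{-(k-1)/2})$.

\smallskip\noindent{\it Passing to a finite sum.}
Average $M$ independent copies of $W^{P_0}_{\omega_0}$, with $M$ fixed.
With probability at least $3/4$, the result is within
$CM^{-1/2}n^{-(k-1)/2}$ of $\overline W$ in $L^2(P_0^k)$. For each
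integer $q\ge1$ and $n\ge n_q$, Markov's inequality bounds all its matrix
norms and the $L^q(P_0)$ norms of all its vertex functions by a constant
$C_{q,M}$, except with probability $2^{-q-2}$. Thus for each $n$ some
realization satisfies the approximation and all the bounds with
$n_q\le n$. Take $M$ large and symmetrize this realization.
\end{proof}

On $L^2(P_0^k)$, the operators $\Pi_P$ and $\Pi_0$ differ by $O(\delta)$
in norm. Proposition \ref{prop:paths} therefore implies the first of the
following statements, and the bound $\sum_{k>K}v_k(P)\le C/K$ from
Proposition \ref{prop:basic} then gives the second:
\begin{equation}
\label{eq:continuity}
v_k(P)=v_k+o(1)\ \text{ for each fixed $k$},\qquad
n\Var_P(\OCV)=n\Var_{P_0}(\OCV)+o(1).
\end{equation}

\section{Least favorable priors}

A correction to OCV can reduce its risk only if it is correlated with the
error of OCV. We now construct priors under which no correction of order
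$n^{-1/2}$ has such a correlation on average.

\subsection{Derivatives of an expectation}

For $\alpha>0$, let $\cD(\alpha)$ be the set of statistics $D(Z)$ with
$\mE_PD^2\le1$ for all $P\in\cU(n^{-\alpha})$. Let $D\in\cD(\alpha)$ be
symmetric, let $P\in\cU(n^{-\alpha})$, and put $\ell=dP/dP_0$. For a
function $F$ of $j$ observations, define
$$
\Lambda_P(F)=(n)_j\int D(z_1,\ldots,z_n)\,(\Pi_0F)(z_1,\ldots,z_j)
\prod_{i>j}\ell(z_i)\,dP_0^n.
$$
This is the $j$th derivative of $P\mapsto\mE_PD$, applied to $\Pi_0F$.
It is unchanged by permuting the arguments of $F$. If $\ell$ depends on a
parameter $t$ and $\partial_t\ell=\Pi_0\psi$, then the symmetry of $D$
gives
\begin{equation}
\label{eq:deriv}
\partial_t\,\mE_PD=\Lambda_P(\psi),\qquad
\partial_t\,\Lambda_P(F)=\Lambda_P(F\otimes\psi).
\end{equation}
Also, $\Lambda_P(F)$ is the expectation under $P$ of $D$ times the sum of
$(\Pi_0F)/\ell^{\otimes j}$ over ordered $j$-tuples of distinct
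observations. That kernel is centered under $P$ in each argument, so
terms with different index sets are orthogonal. By Cauchy-Schwarz,
\begin{equation}
\label{eq:cs}
|\Lambda_P(F)|\le C_j\,n^{j/2}\|F\|_{L^2(P_0^j)}.
\end{equation}
For a path kernel this bound is $O(\sqrt n)$. We need to improve it to
$o(\sqrt n)$, on average over $P$.

\subsection{A prior for one path}

\begin{prop}
\label{prop:prior}
Let $W$ be a path kernel of order $k$, and let $0<\alpha<1/(2k)$. There
is a random function $H$, with $\int H\,dP_0=0$ and with $\sup|H|$
bounded by a nonrandom sequence that is $o(n^{-\alpha})$, such that the
random distribution $dP=dP'+H\,dP_0$ satisfies
$$
\mE_H\,\Lambda_P(W)=o(\sqrt n),
$$
uniformly over $P'\in\cU(n^{-\alpha}/2)$ and symmetric
$D\in\cD(\alpha)$.
\end{prop}

\begin{proof}
Write $W$ as in \eqref{eq:path}. Choose $\kappa>0$ with
$k(\alpha+2\kappa)+\kappa<1/2$, and put $s=n^{-\alpha-2\kappa}$.

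\smallskip\noindent{\it The perturbation.}
Draw independent vectors $g_1,\ldots,g_{k-1}\sim N(0,I/n)$, one for each
edge. For $1\le m\le k-1$, let
$$
L_m(z)=g_m^TB_m^Tx,\qquad R_m(z)=g_m^Tx,
$$
and set $R_0=L_k=1$. For each vertex $1\le j\le k$, let
$h_j=R_{j-1}\phi_jL_j$. By (A1), all these functions are $\cO(1)$ jointly
in $g$ and $z$. Let $\chi$ be a smooth function with $\chi(t)=t$ for
$|t|\le n^\kappa$, $|\chi|\le2n^\kappa$ and $0\le\chi'\le1$. By Markov's
inequality, both $h_j-\chi(h_j)$ and $1-\chi'(h_j)$ are $\cO(n^{-M})$ for
every $M$.

Let $r=\lceil k/2\rceil$, draw $\tau$ uniformly from $[0,1]$
independently of $g$, and define
$$
H=\sum_{j=1}^ks_j\,\Pi_0\chi(h_j),\qquad
s_r=\tau n^{-\kappa}s,\qquad s_j=s\ \text{ for $j\ne r$}.
$$
Then $|H|\le4kn^{-\alpha-\kappa}$, so $P\in\cU(n^{-\alpha})$ for every
$g,\tau$ once $n$ is large. In particular $|\mE_PD|\le1$. Integrating the
first identity of \eqref{eq:deriv} over $\tau$, and using \eqref{eq:cs}
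to remove $\chi$, we obtain
\begin{equation}
\label{eq:start}
|\mE\Lambda_P(h_r)|\le2n^\kappa/s+O(1).
\end{equation}
We will show that the leading part of $\mE\Lambda_P(h_r)$ is
$s^{k-1}\mE\Lambda_P(W)$.

\smallskip\noindent{\it One integration by parts.}
By a {\it chain} we mean a path kernel multiplied at each of its two ends
by a factor $L_m$ or $R_m$. We call $m\in\{0,\ldots,k\}$ the label of
that end. An end is closed if its label is $0$ or $k$, in which case its
factor is one, and it is open otherwise. For example, $h_r$ is a chain
with one vertex and labels $r-1$ and $r$. By \eqref{eq:sizes} and
\eqref{eq:cs}, a chain $F$ of any fixed order satisfies
$\mE_g|\Lambda_P(F)|=O(\sqrt n)$.

Suppose $F$ has an open end with label $m$ at the argument $z_i$. Then
$F=(g_m^TBx_i)F'$, where $B$ is $I$ or $B_m^T$, and $F'$ depends on $g$
only through the other end. Condition on $\tau$ and apply Gaussian
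integration by parts in $g_m$. This is valid because the functions
involved are continuously differentiable in $g$, with at most polynomial
growth of the functions and their derivatives. By \eqref{eq:deriv},
\begin{align*}
\mE_g\Lambda_P(F)
={}&\sum_{j\in\{m,m+1\}}s_j\,\mE_g\Lambda_P\bigg(F'\,\chi'(h_j(z'))\,
\frac{(Bx_i)^T\nabla_{g_m}h_j(z')}n\bigg)\\
&+\mE_g\Lambda_P\bigg(\frac{(Bx_i)^T\nabla_{g_m}F'}n\bigg),
\end{align*}
where $z'$ is a new argument.

The last term vanishes unless the other end also has label $m$. In that
case, if the ends are at distinct vertices, its kernel is a cycle with as
many edges as vertices. The term is then $O(1)$ by \eqref{eq:sizes} and
\eqref{eq:cs}. The only chain we use whose ends share a vertex is $h_r$,
and its labels differ.

In the other two terms, we can replace $\chi'$ by one at a cost of
$O(1)$. Since
$$
\nabla_{g_m}h_m=R_{m-1}\phi_m\,B_m^Tx,\qquad
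\nabla_{g_m}h_{m+1}=\phi_{m+1}L_{m+1}\,x,
$$
their kernels are again chains, with one vertex attached at the chosen
end. Calling them $F^-$ and $F^+$, we have
\begin{equation}
\label{eq:step}
\mE_g\Lambda_P(F)=s_m\,\mE_g\Lambda_P(F^-)+s_{m+1}\,\mE_g\Lambda_P(F^+)
+O(1).
\end{equation}
The new end has label $m-1$ in $F^-$ and label $m+1$ in $F^+$.

\smallskip\noindent{\it Iterating.}
Start from $h_r$. Apply \eqref{eq:step} to the first end until it closes,
and then to the second. Stop a branch when both ends are closed or when
$k$ vertices have been attached. This produces a bounded number of terms.
Those with $k$ attached vertices contribute $O(s^k\sqrt n)$.

In each remaining term, the two labels have walked from $r-1$ and $r$ to
the set $\{0,k\}$ in at most $k-1$ steps in total. Because
$r=\lceil k/2\rceil$, the first walk needs at least $r-1$ steps and the
second needs at least $k-r$. Hence both are shortest walks. The first
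must go straight to $0$. If the second goes straight to $k$, the
resulting kernel is exactly $W$, with coefficient $s^{k-1}$. The only
other possibility is that $k$ is even and the second goes straight to
$0$. That walk picks up the factor $s_r$, so the coefficient is at most
$n^{-\kappa}s^{k-1}$.

Averaging over $\tau$ and using \eqref{eq:start}, we arrive at
$$
|\mE\Lambda_P(W)|\le
C\big(n^\kappa s^{-k}+s\sqrt n+n^{-\kappa}\sqrt n\big).
$$
By the choice of $\kappa$, this is $o(\sqrt n)$.
\end{proof}

\subsection{A prior for the first $K$ components}

Let $S_K^P=n^{-1/2}\sum_{k\le K}T_k^P$, so that
$\mE_P(S_K^P)^2=\sum_{k\le K}v_k(P)$.

\begin{prop}
\label{prop:orth}
Fix $K\ge1$, $0<\alpha<1/(2K)$ and $\eta>0$. For all large $n$, there is
a prior $\pi$ on $\cU(n^{-\alpha})$ such that
$$
\sup_{D\in\cD(\alpha)}\bigg|\int\mE_P\big(DS_K^P\big)\,d\pi(P)\bigg|
\le\eta.
$$
\end{prop}

\begin{proof}
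Averaging $D$ over permutations of the data keeps it in $\cD(\alpha)$ and
does not change the integral, so assume that $D$ is symmetric. The kernel
$t_k^P\ell^{\otimes k}$ is centered under $P_0$ in each argument, and so
$\mE_P(DT_k^P)=\Lambda_P(t_k^P\ell^{\otimes k})/k!$. Take $W_k$ from
Proposition \ref{prop:paths} with tolerance $\eta'$. As $\ell\to1$
uniformly,
$$
\|t_k^P\ell^{\otimes k}-\Pi_0W_k\|_{L^2(P_0^k)}
\le(\eta'+o(1))\,n^{-(k-1)/2}.
$$
Hence \eqref{eq:cs} gives, uniformly in $P$ and $D$,
$$
\bigg|\mE_P(DS_K^P)-\frac1{\sqrt n}\sum_{k\le K}
\frac{\Lambda_P(W_k)}{k!}\bigg|\le C_K\eta'+o(1).
$$
The functions $W_1,\ldots,W_K$ involve a bounded number of path kernels.
For each one, draw an independent perturbation $H_j$ from Proposition
\ref{prop:prior}, and let $\pi$ be the law of
$dP=(1+\sum_jH_j)\,dP_0$. Apply that proposition to each path,
conditionally on the other perturbations. This shows that
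$\int\Lambda_P(W_k)\,d\pi=o(\sqrt n)$ for every $k\le K$. Taking $\eta'$
small completes the proof.
\end{proof}

\section{Minimax estimation of Random-X prediction error}

\subsection{Optimality of OCV}

\begin{thm}
\label{thm:ocv}
Assume (A1) and (A2). Let $\delta_n\to0$, with
$n^\alpha\delta_n\to\infty$ for every $\alpha>0$. Then
$$
R_n(\delta_n)=n\Var_{P_0}(\OCV)+o(1),
$$
and OCV attains this value. Moreover, there are priors $\pi_n$ on
$\cU(\delta_n)$ such that every estimator with
$\sup_{P\in\cU(\delta_n)}\mE_P(\hE-\ErrR(P))^2=O(1/n)$ satisfies
\begin{equation}
\label{eq:pyth}
\int n\,\mE_P\big(\hE-\ErrR(P)\big)^2d\pi_n
=n\Var_{P_0}(\OCV)+\int n\,\mE_P\big(\hE-\OCV\big)^2d\pi_n+o(1).
\end{equation}
\end{thm}

\begin{proof}
Put $S^P=\sqrt n(\OCV-\ErrR(P))$. Proposition \ref{prop:basic} and
\eqref{eq:continuity} show that, uniformly over $\cU(\delta_n)$,
$$
\mE_P(S^P)^2=n\Var_{P_0}(\OCV)+o(1)=O(1),\qquad
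\mE_P(S^P-S_K^P)^2\le C/K+C/n.
$$
The first statement is the upper bound. Next, apply Proposition
\ref{prop:orth} with $\alpha=1/(4K)$ and $\eta=1/K$. For large $n$ we
have $\cU(n^{-\alpha})\subseteq\cU(\delta_n)$. Letting $K$ grow slowly
enough with $n$, we obtain priors $\pi_n$ for which
$\int\mE_P(DS^P)\,d\pi_n\to0$ whenever $\mE_PD^2=O(1)$ uniformly over
$\cU(\delta_n)$. Take $D=\sqrt n(\hE-\OCV)$ and expand $(S^P+D)^2$ to get
\eqref{eq:pyth}. The lower bound follows by applying \eqref{eq:pyth} to
estimators whose worst-case normalized risk is within $o(1)$ of
$R_n(\delta_n)$.
\end{proof}

Identity \eqref{eq:pyth} says more than minimaxity. Under $\pi_n$, any
modification of OCV adds its full mean square to the risk. Thus every
asymptotically minimax estimator agrees with OCV to order $o(n^{-1/2})$,
in root mean square under these priors.

\subsection{Exact risk in polynomially small neighborhoods}

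We next determine what can be gained from more accurate knowledge of the
distribution.

\begin{thm}
\label{thm:stairs}
Assume (A1) and (A2). If $\alpha>0$ and $K\ge0$ is an integer with
$K<1/(2\alpha)<K+1$, then
$$
R_n(n^{-\alpha})=v_1+\cdots+v_K+o(1).
$$
\end{thm}

\begin{proof}
Put $\delta=n^{-\alpha}$.

\smallskip\noindent{\it Lower bound.}
We may assume that $K\ge1$ and that $\hE$ has worst-case mean squared
error $O(1/n)$. Let $D=\sqrt n(\hE-\OCV)$. The inequality
$u^2\ge2uw-w^2$, with $w=S_K^P$, and orthogonality give
$$
n\,\mE_P\big(\hE-\ErrR(P)\big)^2\ge\sum_{k\le K}v_k(P)+2\,\mE_P(DS_K^P).
$$
Integrate against the prior in Proposition \ref{prop:orth}, use
\eqref{eq:continuity}, and let $\eta\to0$.

\smallskip\noindent{\it Upper bound.}
Fix $L>K$ and $\eta>0$, take $W_k$ from Proposition \ref{prop:paths}, and
define
$$
\hE=\OCV-\frac1n\sum_{k=K+1}^LU_k,\qquad
U_k=\sum_{i_1<\cdots<i_k}(\Pi_0W_k)(z_{i_1},\ldots,z_{i_k}).
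$$
Let $dP=(1+h)\,dP_0$ with $|h|\le\delta$. In each argument,
$\Pi_0=\Pi_P+J$, where $J$ denotes integration against $h\,dP_0$. For a
vertex function $\phi$, H\"older's inequality gives
$$
|J\phi|+\|J(\phi x)\|+\|J(\phi xx^T)\|\le C\delta.
$$
Therefore applying $J$ to one argument of a path kernel of order $j\ge2$
gives $\delta/n$ times a path kernel of order $j-1$, with bounds uniform
in $P$. An interior vertex merges its two edges into one, and an end
vertex multiplies the neighboring vertex function by a linear function of
$x$.

Expand $\Pi_0=\Pi_P+J$ in all $k$ arguments of $U_k$. The term with no
$J$ is within $\eta\sqrt n$ of $T_k^P$ in $L^2(P^n)$. The terms with
$\Pi_P$ in exactly $j$ arguments, for $1\le j<k$, have norm at most
$$
Cn^{k-j}\,n^{j/2}\,(\delta/n)^{k-j}\,n^{-(j-1)/2}
=C\delta^{k-j}\sqrt n=o(\sqrt n).
$$
The term with $J$ in every argument is at most $Cn\delta^k$ in absolute
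value. This is $o(\sqrt n)$ because $k\ge K+1>1/(2\alpha)$. Together with
Proposition \ref{prop:basic} and \eqref{eq:continuity}, these bounds give
$$
\sup_{P\in\cU(\delta)}\Big\{n\,\mE_P\big(\hE-\ErrR(P)\big)^2\Big\}^{1/2}
\le(v_1+\cdots+v_K+C/L)^{1/2}+L\eta+o(1).
$$
Choose $L$ large and then $\eta$ small.
\end{proof}

If $p=o(n)$, then $\mE(x^TBx'/n)^2\le Cp\|B\|^2/n^2=o(1/n)$ for each
edge. Proposition \ref{prop:paths} then gives $v_k\to0$ for all $k\ge2$,
and the staircase collapses to the classical bound. We see next that
every step can be present when $p$ is proportional to $n$.

\section{Least squares with normal covariates}

In this section $\Omega=0$ and $p/n\to\gamma\in(0,1)$. Both OCV and
$\ErrR$ are unchanged by an invertible linear transformation of $x$, or
by subtracting a linear function of $x$ from $y$. We can thus standardize
the problem before checking (A1) and (A2). For normal covariates and a
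correct linear model, we use the classical formula
\begin{equation}
\label{eq:rcp}
\ErrR=c_n\sigma^2,\qquad c_n=\frac{n-1}{n-p-1};
\end{equation}
see \citet[Theorem 2 and Corollary 2]{rosset}.

\subsection{Exact calculation of the staircase}

\begin{thm}
\label{thm:normal}
Suppose that under $P_0$, $x\sim N(0,\Sigma)$ with $\Sigma$ invertible,
and $y=x^T\beta+\epsilon$ with $\epsilon\sim N(0,\sigma^2)$ independent
of $x$. Then for every fixed $k\ge1$,
$$
v_k\to\frac{2\sigma^4\gamma^{k-1}}{(1-\gamma)^2},
\qquad\text{and}\qquad
n\Var_{P_0}(\OCV)\to\frac{2\sigma^4}{(1-\gamma)^3}.
$$
Consequently, if $K<1/(2\alpha)<K+1$, then
$R_n(n^{-\alpha})\to2\sigma^4(1-\gamma^K)/(1-\gamma)^3$.
\end{thm}

\begin{proof}
We may take $\Sigma=I$, $\beta=0$ and $\sigma=1$.

\smallskip\noindent{\it The total variance.}
Let $X$ be the covariate matrix, $Y$ the response vector, and
$M=I-X(X^TX)^{-1}X^T$. The leave-one-out shortcut formula reads
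$$
\OCV=Y^TNY/n,\qquad N=M\,\mathrm{diag}(M_{ii}^{-2})\,M.
$$
Each $M_{ii}$ has the $\mathrm{Beta}((n-p)/2,p/2)$ distribution, and
their average is exactly $m=1-p/n$. Thus $M_{ii}-m=\cO(n^{-1/2})$ and
$1/M_{ii}=\cO(1)$. Taking high moments shows that
$\max_i|M_{ii}^{-2}-m^{-2}|=\cO(n^{-1/4})$. It follows that
$\|N\|=\cO(1)$ and
$$
n\,\mE\Var(\OCV\,|\,X)=\frac2n\,\mE\,\tr(N^2)\to\frac2{(1-\gamma)^3}.
$$
Meanwhile,
\begin{equation}
\label{eq:lev}
\mE(\OCV\,|\,X)=\frac1n\sum_{i=1}^n\frac1{M_{ii}}
=\frac1m+\frac1n\sum_{i=1}^n\frac{(M_{ii}-m)^2}{m^2M_{ii}}
=\frac1m+\cO(1/n),
\end{equation}
whose variance is negligible. This gives the second limit.

\smallskip\noindent{\it The components.}
Write $z_{i0}=y_i$, and let $z_{ia}$ be the $a$th coordinate of $x_i$.
When $z\sim N(0,V)$, formula \eqref{eq:rcp} gives
$\mE\,\OCV=c_{n-1}\sigma^2(V)$, where
$\sigma^2(V)=V_{yy}-V_{yx}V_{xx}^{-1}V_{xy}$. Take distinct
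$a_1,\ldots,a_{k-1}\in[p]$, set $a_0=a_k=0$, and let
$$
V(t)=I+\sum_{j=1}^kt_j\big(E_{a_{j-1}a_j}+E_{a_ja_{j-1}}\big),
$$
where $E_{ab}$ is a matrix unit. Expanding $V_{xx}^{-1}$ as a power
series shows that
$\partial_{t_1}\cdots\partial_{t_k}\sigma^2(V(t))=2(-1)^{k-1}$ at $t=0$.

On the normal density of the sample, $\partial_{t_j}$ acts as
$\sum_i\partial^2/\partial z_{ia_{j-1}}\partial z_{ia_j}$. Differentiating
under the integral and summing over the $a_j$ therefore gives
$$
\mE(\OCV\,\Psi)=2(-1)^{k-1}c_{n-1}(p)_{k-1},\qquad
\Psi=\sum_{a}\sum_{i_1,\ldots,i_k}
:\!\prod_{j=1}^kz_{i_ja_{j-1}}z_{i_ja_j}\!:,
$$
where the colons denote the Hermite polynomial with the indicated leading
monomial. Split $\Psi=\Psi'+\Psi''$ according to whether or not the $i_j$
are distinct.

The part $\Psi'$ has only a $k$th Hoeffding component, and
$\mE(\Psi')^2=2(n)_k(p)_{k-1}$. For $k\ge2$ this holds because $\Psi'$ is
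a sum of orthonormal monomials, each appearing twice, once for each
direction of the path. For $k=1$ it holds because
$\Psi'=\sum_i(y_i^2-1)$. The part $\Psi''$ has mean zero and
$O(n^{k-1}p^{k-1})$ terms. Each Hermite polynomial occurs in it a bounded
number of times, so $\mE(\Psi'')^2=O(n^{2k-2})$. Its covariance with OCV
is then $O(n^{k-3/2})=o(p^{k-1})$. By Cauchy-Schwarz,
$$
v_k\ge\frac{n\,\{\mE(\OCV\,\Psi')\}^2}{\mE(\Psi')^2}
\to\frac{2\gamma^{k-1}}{(1-\gamma)^2}.
$$
These lower limits sum to $2/(1-\gamma)^3$, which is the limit of
$\sum_kv_k$. Hence each of them is a limit. The last claim follows from
Theorem \ref{thm:stairs}.
\end{proof}

For $\gamma=1/2$, the ratio used in the high-dimensional simulations of
\citet{rosset}, the successive levels are $8,12,14,15,\ldots$ in units of
$\sigma^4/n$, and OCV has variance $16$ in the same units. Every level is
strictly below the variance of OCV. So the condition on $\delta_n$ in
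Theorem \ref{thm:ocv} cannot be relaxed to any polynomial rate.

\subsection{Known covariate distribution and noise variance}

The neighborhoods $\cU(\delta)$ perturb the whole joint distribution. The
criterion of \citet{rosset},
$$
\rcpp=\OCV-\frac{\sigma^2}n\sum_{i=1}^n\bigg(\frac1{M_{ii}}-1\bigg)
+\frac{\sigma^2p}{n-p-1},
$$
was designed for a smaller model, in which only the regression function
is unknown. A simpler argument settles this case when the bias is small.

\begin{thm}
\label{thm:known}
Let $x\sim N(0,\Sigma)$ and $y=x^T\beta+u(x)+\epsilon$, with
$\epsilon\sim N(0,\sigma^2)$ independent of $x$. Suppose that the
invertible matrix $\Sigma$ and the variance $\sigma^2$ are known, while
$\beta\in\mR^p$ and the function $u$ are unknown, subject to
$|u|\le\sigma\delta_n$. If $\delta_n\to0$ and
$n^{1/4}\delta_n\to\infty$, then
$$
\inf_{\hE}\ \sup_{\beta,u}\ n\,\mE\big(\hE-\ErrR\big)^2
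\to\frac{2\sigma^4}{(1-\gamma)^3},
$$
and both OCV and $\rcpp$ attain this limit.
\end{thm}

\begin{proof}
Take $\Sigma=I$ and $\sigma=1$.

\smallskip\noindent{\it Upper bound.}
By invariance, take $\beta=0$. With $u$ and $\epsilon$ evaluated at the
sample, $n\,\OCV=\epsilon^TN\epsilon+2u^TN\epsilon+u^TNu$. Theorem
\ref{thm:normal} gives the variance of the first term. The second has
variance $O(n\delta_n^2)$. The third has variance $O(n\delta_n^4)$, by
Proposition \ref{prop:basic} applied to the law of $(x,u(x)/\delta_n)$.
The same proposition, applied to the law of $(x,y)$, shows that the bias
of OCV is $O(1/n)$. Finally, $\rcpp-\OCV=\cO(1/n)$ by \eqref{eq:lev}.

\smallskip\noindent{\it Lower bound.}
Fix $L>0$. Partition $\mR^p$ into $J$ cells of equal probability, and let
$\xi(x)$ assign independent random signs to the cells. Independently,
draw $\beta\sim N(0,bI)$, and draw $t$ from the squared-cosine density on
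$[0,L/\sqrt n]$, whose Fisher information is $4\pi^2n/L^2$. Set
$u=\sqrt t\,\xi$, which is allowed for large $n$. Then
$$
\ErrR=c_n+t\,\mE_{X,x_0}\big(\xi(x_0)-x_0^T(X^TX)^{-1}X^T\xi(X)\big)^2.
$$
Let $J\to\infty$ with $n$ fixed. The points in two independent copies of
$(X,x_0)$ fall in distinct cells with probability tending to one. By
dominated convergence, the first two moments of the coefficient of $t$
tend to $c_n$ and $c_n^2$. So $\ErrR\to c_n(1+t)$ in $L^2$, and it
suffices to bound the Bayes risk for estimating $c_n(1+t)$.

We may restrict estimates of $t$ to $[0,L/\sqrt n]$. The normalized loss
is then bounded, so changes of $o(1)$ in total variation do not matter.
As $J\to\infty$, the law of the data converges in total variation to that
of a linear model whose i.i.d.\ errors have the law of
$\epsilon\pm\sqrt t$. Let $f_1$ be this error density, $f_2$ the
$N(0,1+t)$ density, and $\varphi$ the standard normal density. The
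variables $\pm\sqrt t$ and $N(0,t)$ have moments $m_j$ and $m_j'$ that
agree for $j\le3$. The Hermite expansion gives
$$
\int\frac{(f_1-f_2)^2}{\varphi}=\sum_{j\ge4}\frac{(m_j-m_j')^2}{j!}
=O(t^4)=O(n^{-2}).
$$
Since $f_2\ge\varphi/\sqrt{1+t}$, replacing $f_1$ by $f_2$ in all $n$
observations costs $o(1)$ in total variation, uniformly in $b$.

We now have $Y\,|\,X,t\sim N(0,(1+t)I+bXX^T)$. The Fisher information for
$t$ is at most $\frac12\mE\,\tr\{(I+bXX^T)^{-2}\}$, which tends to
$(n-p)/2$ as $b\to\infty$. The van Trees inequality \citep{gill} bounds
the Bayes risk for $t$ below by the reciprocal of the sum of the average
Fisher information and the information of the prior. The normalized
minimax risk is therefore at least
$$
\frac{n\,c_n^2}{(n-p)/2+4\pi^2n/L^2}-o(1).
$$
Let $n\to\infty$ and then $L\to\infty$.
\end{proof}

In this model, the small gain of $\rcpp$ over OCV is not a defect of its
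construction. A squared bias of order $n^{-1/2}$ is already hard to
distinguish from sampling variation in the noise, and this removes the
first-order benefit of knowing $\sigma^2$.

\section{Discussion}
\label{sec:discussion}

For least squares and ridge regression, the variance of OCV is the
efficiency bound for estimating Random-X prediction error, including the
part that classical theory treats as removable. Removing its $k$th
component requires knowing the distribution to relative accuracy about
$n^{-1/(2k)}$. We close with some remarks on the scope of this
conclusion.

\paragraph{Unbiasedness and stability are not enough.}
Let $x$ be uniform on $\{0,1\}^n$, let $y=1$, and consider the rule
$\hat f(x)=n^{-1/2}\sum_j(-1)^{x^Tx_j}$. Deleting an observation changes
each prediction by $n^{-1/2}$, the same order as for ridge regression at
a new point when $p$ is proportional to $n$. The kernel $(-1)^{x^Tx'}$ has
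operator norm $2^{-n/2}$ on $L^2(P_0)$. Hence $\ErrR=2+O(n2^{-n/2})$
throughout $\cU(1)$, and a constant estimates it with exponentially small
error. Yet $t_2^{P_0}$ equals $-4n^{-1/2}(-1)^{x_1^Tx_2}$ up to an
exponentially small error in $L^2$, so $v_2\to8$. The optimality of OCV
therefore depends on the structure of the fitting procedure, which for us
is supplied by Proposition \ref{prop:paths}.

\paragraph{Comparing models.}
The proofs of Theorems \ref{thm:ocv} and \ref{thm:stairs} use OCV only
through Propositions \ref{prop:basic} and \ref{prop:paths}, whose
conclusions are preserved by fixed linear combinations. Both theorems
thus extend to the difference in prediction error between two penalties,
estimated by the difference of their OCV scores. The remainder in mean
squared error is $o(1/n)$, so this extension is informative when that
difference has variance of order $1/n$.

\paragraph{What remains open.}
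Our results are asymptotic, and (A1) requires moments of every order. We
have not determined the risk at the critical radii $n^{-1/(2k)}$. We have
also not treated the lasso or generalized linear models, where we expect
trees to take the place of paths. Finally, our target is the prediction
error averaged over training sets. The error of the particular fitted
model is a different target \citep{bates}, and our theorems do not give
its efficiency bound.

\end{document}
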